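\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\lam}{\lambda}
\newcommand{\pr}{\vartheta}
\newcommand{\inv}{\mathcal{I}}
\newcommand{\setq}{\mathscr{Q}^{+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Recovering ambiguity attitude and an intractable claim from optimal payoffs: A total positivity approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
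\maketitle

\begin{abstract}
This paper studies the inverse of the $\al$-robust utility maximization problem with an intractable claim. An observer sees optimal payoffs, but knows neither the ambiguity attitude $\al$, nor the utility, nor the distribution of the claim. The claim has a Lipschitz quantile and no atom at its median. Within the class of weighted exponential utilities, we prove that \emph{two} differently distributed optimal payoffs in lognormal markets determine $\al$ and the normalized utility, provided that the utility is not a single exponential and the payoffs have no atoms near their medians. If $0<\al<1$ and the payoffs have no atoms above their medians either, they also determine the whole distribution of the claim up to location. One payoff is not enough, and the condition on the payoffs at their medians cannot be dropped. For smooth non-exponential utilities with bounded absolute risk aversion and a mild growth condition, the error in $\al$ is at most a constant times the error in demand over a compact range of endowments and ranks, in two lognormal markets with different and sufficiently large prices of risk. For exponential utility and $\al\ne1/2$, identification fails, and we compute the exact interval of attitudes that demand cannot distinguish.
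\end{abstract}

\section{Introduction}\label{sec:intro}

Portfolio theory since Merton \cite{M69} derives an investor's payoff from her preferences. Hou and Xu \cite{HX16} and Li, Xu and Zhou \cite{LXZ23} added to this problem an \emph{intractable claim} $\pr$, whose distribution the investor knows and whose dependence on the market she does not. Chen and Xu \cite{CX26} let her weigh the worst dependence against the best. She then chooses a payoff $X$ to maximize
\begin{equation}\label{Jdef}
J_\al(X):=(1-\al)\inf_{Y\sim\pr}\E[u(X+Y)]+\al\sup_{Y\sim\pr}\E[u(X+Y)],\qquad \al\in[0,1].
\end{equation}
They characterize the optimal payoff for weighted exponential utilities and explore numerically how it responds to $\al$, $u$ and $\pr$.

The three ingredients are meant to describe different things: attitude toward ambiguity, attitude toward risk, and exposure to ambiguity. But all three are private. If a change in $\al$ could always be undone by changes in $u$ and $\pr$, then market behavior would give no meaning to $\al$ on its own. Three lines of research bear on this question.

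\begin{description}
\item[Identification of $\al$-Maxmin Preferences.] If the expected utilities of a payoff fill an interval $[c-d,c+d]$, its $\al$-maxmin value is $c-(1-2\al)d$. Attitude and perceived ambiguity enter through a product, and in general even the entire preference relation does not separate them; see \cite{GMM04,S06,EGKK11}. The same reduction to one parameter occurs in portfolio experiments \cite{DKPQ26}. Known remedies include a second preference relation \cite{FIL22} and symmetry on an infinite product space \cite{KMSS22}.

\item[Inverse Investment Problems.] An expected utility can be recovered from an optimal policy \cite{HH94,CHO14}, and even from one realization of wealth \cite{DR97}. Asset demand has also been used to identify beliefs \cite{KP17} and smooth ambiguity preferences \cite{PSS17}. On the other hand, an optimal payoff of an investor with increasing law-invariant preferences is also optimal for some concave expected utility \cite{BCV15}. One payoff therefore cannot reject unrestricted expected utility.

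\item[Intractable Claims and Probability Weighting.] Under exponential utility, the worst-case problem becomes a rank-dependent utility problem \cite{LXZ23}. Fan and Xu \cite{FX26} obtain such a reduction in insurance design and characterize the weighting functions that arise. In this case the claim affects behavior only through a weighting function.
\end{description}

This paper shows that the criterion \eqref{Jdef} escapes the identification problem of $\al$-maxmin preferences, with exponential utility as the exception. To our knowledge, the inverse problem for intractable claims has not been treated before. Claims have Lipschitz quantiles throughout, and the results are as follows.

\begin{enumerate}
\item \textbf{Two Payoffs.} Suppose the utility is a weighted exponential but not a single exponential, and the claim has no atom at its median. Take two differently distributed optimal payoffs in lognormal markets, neither with atoms near its median. Among all investors with weighted exponential utilities, they determine $\al$ and the normalized $u$. If $0<\al<1$ and they have no atoms above their medians, they determine the claim up to location (Theorem~\ref{thm:two}). Neither the mixing measure nor the claim is restricted to a parametric family. In a Black--Scholes market it is enough to watch each wealth process along one path for an arbitrarily short time (Corollary~\ref{cor:path}).

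\item \textbf{Sharpness.} One payoff does not determine $\al$, and the condition on the payoffs at their medians cannot be removed (Proposition~\ref{prop:sharp}). Five differently distributed payoffs determine $\al$ without that condition, if the mixing measure has at least five support points and the claim has no atom at either end of its range (Theorem~\ref{thm:five}).

\item \textbf{General Utilities and Stability.} For every non-exponential utility in the smooth class of Section~\ref{sec:pf}, and every claim with no atom at its median, $\al$ obeys a Lipschitz error bound in terms of demand on a compact set. The data come from two lognormal markets with different and sufficiently large prices of risk (Theorem~\ref{thm:stable}).

\item \textbf{The Exception.} For exponential utility, a nonconstant claim and $\al\neq1/2$, the attitudes compatible with all demand data form a nondegenerate interval, which we compute (Proposition~\ref{prop:cara}).
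\end{enumerate}

The proof of the first result has three steps. The upper tail of one payoff determines the mixing measure up to a factor that is a sum of two exponentials. Total positivity then allows two competing marginal utilities to meet at most twice, unless they coincide. Finally, the behavior of two payoffs at their medians forces them to meet three times.

Section~\ref{sec:pf} formulates the problem, and Section~\ref{sec:qf} gives its quantile formulation and two facts about Laplace transforms. Section~\ref{sec:finite} treats finitely many payoffs. Section~\ref{sec:general} treats general utilities, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notations and Conventions.}
We write $F_X$ and $Q_X$ for the distribution function and the right-continuous quantile of $X$, and $\setq$ for the set of nonnegative quantiles on $(0,1)$. A \emph{point of increase} of $Q$ is a rank $p\in(0,1)$ such that $Q$ is constant on no neighborhood of $p$. The standard normal distribution function, density and quantile are $\Phi$, $\varphi$ and $\tau$. The Laplace transform of a measure $\mu$ is $\widehat\mu(\ga)=\int e^{-\ga s}\mu(\mathrm{d}s)$. A function \emph{changes sign at most $n$ times} if it does not take nonzero values of alternating signs at $n+2$ increasing points. The constant $C$ may change from line to line.

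\section{Problem Formulation}\label{sec:pf}

\subsection{Financial Market Model}

We use the complete Brownian market of \cite{CX26} on a horizon $[0,T]$. A nonnegative market payoff $X$ is replicable at cost $\E[\rho X]$, where $\rho>0$ is the pricing kernel. Put
\[
\xi(p):=Q_\rho(1-p),\qquad p\in(0,1).
\]

\noindent\textbf{Pricing Kernel Specification.} Every market in this paper satisfies the following conditions:
\begin{itemize}
\item $\E[\rho]<\infty$, and $\E[\rho^{-n}]<\infty$ for all $n\ge1$;
\item $\xi\in C^1(0,1)$ and $\xi'<0$, while $\xi(p)\to0$ and $-\xi'(p)/\xi(p)\to\infty$ as $p\uparrow1$.
\end{itemize}
The main example is a \emph{lognormal market}, in which $\log\rho$ is normal with standard deviation $\sigma>0$. There
\begin{equation}\label{lognormal}
\xi(p)=\xi(\half)e^{-\sigma\tau(p)},\qquad -\frac{\xi'(p)}{\xi(p)}=\frac{\sigma}{\varphi(\tau(p))}\ge\sigma\sqrt{2\pi}.
\end{equation}
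A Black--Scholes market with price of risk $\theta\ne0$ is lognormal with $\sigma=|\theta|\sqrt T$.

\subsection{Investment Problem}

An \emph{investor} is a triple $\inv=(\al,u,q)$, where $\al\in[0,1]$ and $q=Q_\pr$. Given an endowment $x>0$, she solves
\begin{equation}\label{static}
\sup_X J_\al(X)\quad\text{subject to}\quad \E[\rho X]\le x,\ X\ge0.
\end{equation}

\noindent\textbf{Intractable Claim Specification.} The quantile $q$ is Lipschitz on $[0,1]$. We write $a:=q(0)$ and $b:=q(1)$.

\medskip
\noindent\textbf{Utility Specification.} The utility belongs to $C^3[a,\infty)$, with $f:=u'>0$ and $u''<0$. Its absolute risk aversion $-u''/u'$ is bounded, and $f(y)=O(y^{-\kappa})$ as $y\to\infty$ for some $\kappa\in(0,1)$. This allows power and logarithmic utilities when $a>0$. The investor is \emph{of type $(A,L)$} if $-u''/u'\le A$ and $q$ is $L$-Lipschitz. We call $u$ \emph{exponential} if $f(y)=ce^{-\ga y}$ on $[a,\infty)$.

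A \emph{weighted exponential investor} has a utility from the class of \cite{CX26}:
\begin{equation}\label{WEU}
u(y)=-\int e^{-\ga y}F(\mathrm{d}\ga),\qquad y\in\R,
\end{equation}
where $F$ is a finite nonzero measure with compact support in $(0,\infty)$. Let $\ga_{\min}$ and $\ga_{\max}$ be the extreme points of $\supp F$. Then $\ga_{\min}\le -u''/u'\le\ga_{\max}$, and $u$ is exponential exactly when $\supp F$ is a single point.

\medskip
\noindent\textbf{Normalization.} Replacing $(u,q)$ by $(u(\cdot+c),q-c)$ does not change $J_\al$. We therefore assume
\[
q(\half)=0 .
\]
The claim then has no atom at its median exactly when $q(p)\neq0$ for all $p\ne\half$. As usual, $u$ can be determined only up to a positive affine transformation.

\subsection{Inverse Problem}

An \emph{observation} of $\inv$ consists of a market, an endowment and the solution of \eqref{static}. A second investor $\tilde\inv=(\tilde\al,\tilde u,\tilde q)$ \emph{shares} the observation if the same payoff solves her problem. All objects attached to $\tilde\inv$ carry a tilde.

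We call a finite family of observations \emph{distinct} if their payoffs have pairwise different distributions and they are made either all in one market or all in lognormal markets. For example, different endowments in one market give distinct observations. Our question is which features of $\inv$ are inherited by every investor who shares given observations.

\section{Quantile Formulation}\label{sec:qf}

\subsection{Optimal Quantiles}

For concave $u$, the infimum in \eqref{Jdef} is attained by the comonotonic coupling and the supremum by the anticomonotonic one; see \cite{CX26,LXZ23,R13}. Hence $J_\al(X)=\int_0^1V(Q_X(p),p)\dd p$, where
\begin{equation}\label{Vdef}
V(y,p):=\int u(y+s)\,\mu_p(\mathrm{d}s),\qquad \mu_p:=(1-\al)\delta_{q(p)}+\al\delta_{q(1-p)},\qquad p\in[0,1].
\end{equation}
By the quantile method \cite{HZ11,LXZ23}, $X$ solves \eqref{static} if and only if $X=Q(1-F_\rho(\rho))$, where $Q$ solves
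\begin{equation}\label{qproblem}
\sup_{Q\in\setq}\int_0^1V(Q(p),p)\dd p\quad\text{subject to}\quad\int_0^1Q(p)\xi(p)\dd p\le x.
\end{equation}
The marginal utility at rank $p$ is
\[
v(y,p):=\frac{\partial V}{\partial y}(y,p)=(1-\al)f(y+q(p))+\al f(y+q(1-p)).
\]
It is strictly decreasing in $y$, and $v(y,\half)=f(y)$. For an investor of type $(A,L)$,
\begin{equation}\label{loglip}
|\log v(y,p)-\log v(y',p')|\le A|y-y'|+AL|p-p'|,\qquad y,y'\ge0.
\end{equation}

Part (i) of the next lemma follows the variational argument of \cite{CX26}. We include the proof because our class of investors is larger.

\begin{lemma}\label{lem:foc}
Problem \eqref{qproblem} has a unique solution $Q$. For some $\lam>0$, it is the unique maximizer of the Lagrangian $\int_0^1[V(Q,p)-\lam\xi Q]\dd p$ over quantiles in $\setq$ of finite cost. Moreover:
\begin{enumerate}
\item[(i)] $Q$ is continuous, and at each point of increase $p$,
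\begin{equation}\label{foc}
v(Q(p),p)=\lam\xi(p).
\end{equation}
\item[(ii)] $Q$ is strictly increasing near $1$, and $Q(p)\to\infty$ as $p\uparrow1$.
\item[(iii)] Suppose the investor is of type $(A,L)$ and $-\xi'/\xi>AL$ on $(0,1)$. For $\lam>0$, let $Q_\lam(p)$ be the positive root of \eqref{foc} if $v(0,p)>\lam\xi(p)$, and $0$ otherwise. Then $Q_\lam$ maximizes the Lagrangian and is strictly increasing where it is positive. It solves \eqref{qproblem} for the endowment $x(\lam)=\int_0^1Q_\lam\xi\dd p\in(0,\infty)$, which is nonincreasing in $\lam$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u(a)\le V(y,p)\le C(1+y^{1-\kappa})$. For feasible $Q$ and Borel $B\subset(0,1)$, monotonicity and H\"older's inequality give
\[
Q(p)\le \frac{x}{\int_p^1\xi\dd s},\qquad \int_BQ^{1-\kappa}\dd p\le x^{1-\kappa}\Big(\int_B\xi^{-(1-\kappa)/\kappa}\dd p\Big)^{\kappa}.
\]
Helly's theorem, Fatou's lemma and uniform integrability yield a maximizer. It exhausts the budget and is unique by strict concavity. The optimal value is finite, concave and increasing in $x$, and a supergradient $\lam$ is a Lagrange multiplier. Since $Q+1$ has larger utility than $Q$, we have $\lam>0$.

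(i) Put $H(p):=\int_p^1[\lam\xi(s)-v(Q(s),s)]\dd s$, a continuous function on $[0,1]$. Comparing $Q$ with $Q+\varepsilon\one_{[p,1)}$ gives $H\ge0$. Comparing it with $(1\pm\varepsilon)Q$ and using Fubini's theorem gives $\int_{[0,1)}H\dd Q=0$, where $\mathrm{d}Q$ has mass $Q(0+)$ at $0$. So $H$ attains its minimum $0$ at each point of increase $p$. Its one-sided derivatives there give
\[
v(Q(p-),p)\le\lam\xi(p)\le v(Q(p),p).
\]
As $v$ is strictly decreasing in $y$, it follows that $Q(p-)=Q(p)$ and \eqref{foc} holds.

(ii) By \eqref{loglip}, there is $p_*<1$ such that $p\mapsto v(y,p)/\xi(p)$ is strictly increasing on $[p_*,1)$ for every $y\ge0$. If $Q$ were constant near $1$, then $H$ would be negative there, because $\xi\to0$. Thus $Q$ has points of increase arbitrarily close to $1$; fix one, $p_1>p_*$. A maximal interval of constancy inside $(p_1,1)$ would have points of increase at both ends. By \eqref{foc}, $v(y,\cdot)/\xi$ would take the same value at these ends, which is impossible. Hence $Q$ is strictly increasing on $[p_1,1)$. On this interval $f(Q(p)+b)\le\lam\xi(p)\to0$, so $Q(p)\to\infty$.

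(iii) Now $v(y,\cdot)/\xi$ is strictly increasing on all of $(0,1)$. So $Q_\lam$ is continuous, nondecreasing, and strictly increasing where positive. It maximizes the integrand of the Lagrangian at each rank. It is positive near $1$, nonincreasing in $\lam$, and bounded by $C(1+(\lam\xi)^{-1/\kappa})$. The remaining assertions follow.
\end{proof}

\subsection{Two Facts on Laplace Transforms}

The first fact is the variation diminishing property of the kernel $e^{-sy}$, a classical consequence of its total positivity \cite{K68}. We apply it twice in succession.

\begin{lemma}\label{lem:zeros}
Let $\mu,\mu'$ be finitely supported probability measures on $\R$, and suppose the difference of their distribution functions changes sign at most $n$ times. Let $\nu$ be a finite positive measure with compact support in $(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\widehat\mu=\widehat{\mu'}$ at $n+1$ points of $(0,\infty)$, then $\mu=\mu'$.
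\item[(ii)] If $y\mapsto\int e^{-\ga y}(\widehat\mu-\widehat{\mu'})(\ga)\,\nu(\mathrm{d}\ga)$ has $n+1$ real zeros, counted with multiplicity, then $\widehat\mu=\widehat{\mu'}$ on $\supp\nu$.
\end{enumerate}
One may take $n=2$ if each measure has at most two atoms. One may take $n=1$ if $\mu=w\delta_s+(1-w)\delta_t$ and $\mu'=w\delta_{s'}+(1-w)\delta_{t'}$ with $s\le t$ and $s'\le t'$.
\end{lemma}

\begin{proof}
Consider $G(y)=\int e^{-sy}N(s)\,m(\mathrm{d}s)$, with $N$ bounded and $m$ a finite positive measure of compact support. Suppose $\Pi N\ge0$ $m$-a.e.\ for a nonzero polynomial $\Pi$ of degree at most $n$ with only real roots. The operation $G\mapsto e^{-ry}(e^{ry}G)'$ multiplies the integrand by $r-s$. By Rolle's theorem, it loses at most one zero. Thus, if $G$ has $n+1$ zeros, then $\int e^{-sy}\Pi N\dd m$ has a zero, and so $\Pi N=0$ $m$-a.e.

Let $D$ be the difference of the distribution functions. Then $(\widehat\mu-\widehat{\mu'})(\ga)=\ga\int e^{-\ga s}D(s)\dd s$, and the preceding paragraph with $N=D$ proves (i). For (ii) we may assume $\mu\neq\mu'$. Then $N=\widehat\mu-\widehat{\mu'}$ has at most $n$ zeros in $(0,\infty)$. Taking as the roots of $\Pi$ those at which $N$ changes sign, we get $N=0$ $\nu$-a.e., hence on $\supp\nu$.

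If each measure has at most two atoms, then $D$ has at most three nonzero steps. In the last case of the lemma, either $(s-s')(t-t')\ge0$ and $D$ has one sign, or the intervals $[s,t]$ and $[s',t']$ are nested and $D$ has at most two nonzero steps.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $m$ be a finite signed measure on a compact interval $[\ga_0,\ga_1]$. If $\widehat m(y)=O(e^{-cy})$ as $y\to\infty$ for some $c>\ga_1$, then $m=0$.
\end{lemma}

\begin{proof}
For $\operatorname{Re}z<\ga_0$ we have $\int_0^\infty e^{zy}\widehat m(y)\dd y=\int(\ga-z)^{-1}m(\mathrm{d}\ga)$. The left side is holomorphic for $\operatorname{Re}z<c$, and the right side is holomorphic off $[\ga_0,\ga_1]$. The two domains have connected intersection and cover $\mathbb{C}$. So the right side extends to an entire function vanishing at infinity, which must be zero. Its expansion at infinity shows that all moments of $m$ vanish.
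\end{proof}

\section{Identification from Finitely Many Payoffs}\label{sec:finite}

Throughout this section, $\inv$ and $\tilde\inv$ are weighted exponential investors. Writing $k_p:=\widehat{\mu_p}$, we have
\[
k_p(\ga)=(1-\al)e^{-\ga q(p)}+\al e^{-\ga q(1-p)},\qquad v(y,p)=\int e^{-\ga y}k_p(\ga)\,\ga F(\mathrm{d}\ga).
\]
In particular $k_{1/2}=1$.

\subsection{What One Payoff Reveals}

\begin{prop}\label{prop:one}
Suppose $\inv$ and $\tilde\inv$ share an observation. After multiplying $\tilde u$ by a positive constant, we have
\begin{equation}\label{tilt}
k_1F=\tilde k_1\tilde F,
\end{equation}
and the two investors have the same multiplier in every observation that they share.
\end{prop}

\begin{proof}
Let $Q$ be the quantile in any shared observation, with multipliers $\lam$ and $\tilde\lam$. By Lemma~\ref{lem:foc}, every large $y$ equals $Q(p)$ for a point of increase $p$ near $1$, and then
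\[
v(y,p)/\lam=\xi(p)=\tilde v(y,p)/\tilde\lam .
\]
By \eqref{loglip}, $|v(y,1)/\lam-\tilde v(y,1)/\tilde\lam|\le C(1-p)$. Also $\xi(p)=v(y,p)/\lam\le Ce^{-\ga_{\min}y}$. Markov's inequality gives, for every $n$,
\[
1-p=\mathbb{P}(\rho\le\xi(p))\le\E[\rho^{-n}]\,\xi(p)^n\le C_ne^{-n\ga_{\min}y}.
\]
Lemma~\ref{lem:tail} now shows that $k_1F/\lam=\tilde k_1\tilde F/\tilde\lam$. This holds for each shared observation, and both assertions follow.
\end{proof}

We use this scaling whenever an observation is shared. By \eqref{tilt},
\begin{equation}\label{diff}
v(y,p)-\tilde v(y,p)=\int e^{-\ga y}\big(k_p\tilde k_1-\tilde k_pk_1\big)(\ga)\,\nu(\mathrm{d}\ga),\qquad \nu(\mathrm{d}\ga):=\frac{\ga F(\mathrm{d}\ga)}{\tilde k_1(\ga)}.
\end{equation}
Note that $\supp\nu=\supp F$. If $p$ is a point of increase of a shared quantile $Q_j$, then \eqref{foc} says that \eqref{diff} vanishes at $y=Q_j(p)$.

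Distinct observations produce different zeros. Indeed, put $z_j:=-\log(\lam_j\xi_j)$. For $i\ne j$, the function $z_i-z_j$ is constant or affine in $\tau$. It is not identically zero, since the Lagrangian has a unique maximizer and $Q_i\ne Q_j$. Thus
\begin{equation}\label{sep}
z_i-z_j\ \text{ has at most one zero in }(0,1).
\end{equation}
At every other common point of increase, $Q_i(p)\ne Q_j(p)$ by \eqref{foc}.

\subsection{What Two Payoffs Reveal}

At $p=\half$, two payoffs supply at most two zeros of \eqref{diff} directly, whereas Lemma~\ref{lem:zeros} asks for three. The third arises because near the median the claim acts, to first order, as a shift that is the same at all levels of wealth.

\begin{prop}\label{prop:utility}
Suppose $\inv$ and $\tilde\inv$ share two distinct observations whose quantiles $Q_1,Q_2$ are strictly increasing near $\half$. Then $k_1=\tilde k_1$ on $\supp F$, and $F=\tilde F$.
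\end{prop}

\begin{proof}
The map $g(z):=f^{-1}(e^{-z})$ is a smooth increasing diffeomorphism of $\R$. Put $\Delta:=g-\tilde g$. Since
\[
(f-\tilde f)(g(z))=\tilde f(\tilde g(z))-\tilde f(g(z))
\]
is $\Delta(z)$ times a smooth positive function, $\Delta$ and $f-\tilde f$ have the same number of zeros, counted with multiplicity. We show that this number is at least three.

Let $t:=p-\half$, and define
\[
\psi(y,p):=f^{-1}(v(y,p))-y,
\]
so that $\psi(y,\half)=0$. A random variable $Z$ with law $\mu_p$ satisfies $|Z|\le C|t|$. By Taylor's formula, locally uniformly in $y$,
\[
v(y,p)=f(y+\E Z)+O(t^2),\qquad \partial_yv(y,p)=f'(y+\E Z)+O(t^2).
\]
Hence $\psi=\E Z+O(t^2)$ and
\begin{equation}\label{psiy}
\partial_y\psi=\frac{\partial_yv}{f'(y+\psi)}-1=O(t^2).
\end{equation}
The same holds for $\tilde\psi$.

For $p$ near $\half$, condition \eqref{foc} reads $g(z_j(p))=Q_j(p)+\psi(Q_j(p),p)$. Subtracting the corresponding identity for $\tilde\inv$ gives
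\[
\Delta(z_j(p))=(\psi-\tilde\psi)(Q_j(p),p),\qquad j=1,2.
\]
Put $c_j:=z_j(\half)$ and $\eta_j:=z_j'(\half)>0$. Then $\Delta(c_1)=\Delta(c_2)=0$. Since $-\partial_y\log v\ge\ga_{\min}$, we also have $|Q_1-Q_2|\le|z_1-z_2|/\ga_{\min}$ near $\half$. With \eqref{psiy}, this yields
\begin{equation}\label{key}
|\Delta(z_1(p))-\Delta(z_2(p))|\le Ct^2\,|z_1(p)-z_2(p)|.
\end{equation}

Suppose first that $c_1\ne c_2$. Dividing \eqref{key} by $|t|$ and letting $t\to0$ gives $\eta_1\Delta'(c_1)=\eta_2\Delta'(c_2)$. Either both zeros are multiple, or $\Delta$ crosses zero in the same direction at $c_1$ and $c_2$. In the latter case it has a third zero between them.

Suppose next that $c_1=c_2=c$. By \eqref{sep}, $z_1(p)\ne z_2(p)$ for $t>0$. The mean value theorem and \eqref{key} give $\zeta_t$ between $z_1(p)$ and $z_2(p)$ with $\Delta'(\zeta_t)=O(t^2)$. For small $t>0$, the ratio $(\zeta_t-c)/t$ lies between two positive constants. Letting $t\downarrow0$, we obtain first $\Delta'(c)=0$ and then $\Delta''(c)=0$. So $c$ is a triple zero.

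Finally, \eqref{diff} at $p=\half$ reads $(f-\tilde f)(y)=\int e^{-\ga y}(\tilde k_1-k_1)\dd\nu$. Lemma~\ref{lem:zeros}(ii) with $n=2$ gives $k_1=\tilde k_1$ on $\supp F$. Then \eqref{tilt} gives $F=\tilde F$.
\end{proof}

We can now prove the main result.

\begin{thm}[Identification from Two Payoffs]\label{thm:two}
Let $\inv$ be a weighted exponential investor whose utility is not exponential and whose claim has no atom at its median. Consider two distinct observations of $\inv$ whose quantiles $Q_1,Q_2$ are strictly increasing near $\half$. Let $\tilde\inv$ be any weighted exponential investor who shares them. Then:
\begin{enumerate}
\item[(i)] $\tilde\al=\al$, and $\tilde u$ is a positive multiple of $u$.
\item[(ii)] On every interval where $Q_1$ and $Q_2$ are both strictly increasing, $\tilde q(p)=q(p)$ if $\al<1$, and $\tilde q(1-p)=q(1-p)$ if $\al>0$.
\end{enumerate}
In particular, if $0<\al<1$ and $Q_1,Q_2$ are strictly increasing on $[\half,1)$, then $\tilde q=q$ on $[0,1]$.
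\end{thm}

\begin{proof}
(i) By Proposition~\ref{prop:utility}, $\tilde F=F$ after scaling. It remains to compare the attitudes.

Suppose $\supp F$ has at least three points. Since $k_1=\tilde k_1$ there, Lemma~\ref{lem:zeros}(i) gives
\[
\al\delta_a+(1-\al)\delta_b=\tilde\al\delta_{\tilde a}+(1-\tilde\al)\delta_{\tilde b}.
\]
Here $a<0<b$ and $\tilde a\le0\le\tilde b$. The masses of $(-\infty,0)$ and $(0,\infty)$ give $\al\le\tilde\al$ and $1-\al\le1-\tilde\al$. So $\al=\tilde\al$.

Suppose $\supp F$ has exactly two points. Choose $p>\half$ so close to $\half$ that $p$ and $1-p$ are common points of increase at which $z_1\ne z_2$. At each of these ranks, \eqref{diff} is a combination of two exponentials in $y$ with two different zeros, so it vanishes identically. Thus $k_p=\tilde k_p$ and $k_{1-p}=\tilde k_{1-p}$ on $\supp F$. Adding these equalities shows that
\[
\half(\delta_{q(1-p)}+\delta_{q(p)})\quad\text{and}\quad\half(\delta_{\tilde q(1-p)}+\delta_{\tilde q(p)})
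\]
have the same Laplace transform at two points. Lemma~\ref{lem:zeros}(i) with $n=1$ gives $q(p)=\tilde q(p)$ and $q(1-p)=\tilde q(1-p)$. As $q(p)\ne q(1-p)$, the equality $k_p=\tilde k_p$ on $\supp F$ now forces $\al=\tilde\al$.

(ii) Let $p$ be a common point of increase with $z_1(p)\neq z_2(p)$. The function
\[
v(y,p)-\tilde v(y,p)=\int e^{-\ga y}(k_p-\tilde k_p)(\ga)\,\ga F(\mathrm{d}\ga)
\]
has two different zeros. Since $\al=\tilde\al$, Lemma~\ref{lem:zeros} applies to $\mu_p$ and $\tilde\mu_p$ with $n=1$. Its part (ii) gives $k_p=\tilde k_p$ on $\supp F$, which has at least two points. Its part (i) then gives $\mu_p=\tilde\mu_p$. Corresponding atoms of positive weight therefore agree. Continuity of $q$ and $\tilde q$ covers the one rank that \eqref{sep} may exclude.
\end{proof}

The hypotheses on $Q_1$ and $Q_2$ can be read off the data: they say that the payoffs have no atoms in the corresponding ranges. They also follow from a simple condition on the primitives. Let $q$ be $L$-Lipschitz, and let the market be lognormal with
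\begin{equation}\label{nobunch}
\sigma\sqrt{2\pi}>\ga_{\max}L .
\end{equation}
By Lemma~\ref{lem:foc}(iii), $Q_\lam$ is strictly increasing on an open interval containing $[\half,1)$ as soon as $\lam\xi(\half)<f(0)$. So \emph{any} two different and sufficiently large endowments will do.

The observer need not be told the payoffs. The next result uses the idea of Dybvig and Rogers \cite{DR97} that one realization of wealth reveals the whole policy.

\begin{coro}\label{cor:path}
Consider a Black--Scholes market with constant interest rate $r$ and price of risk $\theta\ne0$, driven by a one-dimensional Brownian motion $W$. Fix a nowhere differentiable path of $W$. If the optimal wealth processes of two weighted exponential investors agree along this path on a nonempty open time interval, then the investors share the observation. In such markets, each payoff in Theorem~\ref{thm:two} may therefore be replaced by one such piece of its wealth path.
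\end{coro}

\begin{proof}
By \eqref{lognormal} and Lemma~\ref{lem:foc}, the two payoffs differ by $\ell(W(T))$, where $\ell$ is continuous and has at most linear growth. The wealth processes differ by $G(t,W(t))$, where
\[
G(t,w)=e^{-r(T-t)}\int_\R\ell\big(w-\theta(T-t)+\sqrt{T-t}\,s\big)\varphi(s)\dd s .
\]
For $t<T$, this function is smooth and is analytic in $w$. Suppose $\partial_w^nG$ vanishes along the piece of path. Then so does $\partial_w^{n+1}G$, since otherwise the implicit function theorem would make the path differentiable somewhere. By induction and analyticity, $G(t,\cdot)=0$ for some $t<T$. Convolution with a Gaussian density is injective on functions of linear growth, so $\ell=0$.
\end{proof}

\subsection{Payoffs with Atoms}

An optimal payoff may be constant around its median, for instance when the endowment is small. It is never constant in its upper tail, and with more observations the tail alone suffices.

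\begin{thm}[Identification from Five Payoffs]\label{thm:five}
Let $\inv$ be a weighted exponential investor such that $\supp F$ has at least five points and $a<q(p)<b$ for all $p\in(0,1)$. If a weighted exponential investor $\tilde\inv$ shares five distinct observations with $\inv$, then $\tilde\al=\al$ and $\tilde u=c\,u(\cdot-s)$ for some $c>0$ and $s\in\R$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:foc}(ii) and \eqref{sep}, the function \eqref{diff} has five different zeros for every $p$ close to $1$. The factor $k_p\tilde k_1-\tilde k_pk_1$ is the Laplace transform of $\mu_p*\tilde\mu_1-\tilde\mu_p*\mu_1$.

If $\tilde q\equiv0$, these two convolutions are $\mu_p$ and $\mu_1$. Lemma~\ref{lem:zeros} with $n=1$ would give $\mu_p=\mu_1$, contrary to the assumption on $q$. Hence $\tilde a<\tilde b$.

The distribution functions of the two convolutions differ by $B_-+M+B_+$, where
\begin{align*}
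B_-&=\al\tilde\al\,\big(\one_{[q(1-p)+\tilde a,\infty)}-\one_{[a+\tilde q(1-p),\infty)}\big),\\
B_+&=(1-\al)(1-\tilde\al)\big(\one_{[q(p)+\tilde b,\infty)}-\one_{[b+\tilde q(p),\infty)}\big),\\
M&=(1-\al)\tilde\al\,\one_{[q(p)+\tilde a,\;b+\tilde q(1-p))}-\al(1-\tilde\al)\,\one_{[a+\tilde q(p),\;q(1-p)+\tilde b)}.
\end{align*}
As $p\uparrow1$, the intervals carrying $B_-$ and $B_+$ shrink to $a+\tilde a$ and $b+\tilde b$. The two intervals in $M$ shrink to $b+\tilde a$ and $a+\tilde b$, which lie strictly between those points. The function $M$ has at most three nonzero steps. For $p$ near $1$, the sum thus has at most five nonzero steps and changes sign at most four times. Both parts of Lemma~\ref{lem:zeros}, with $n=4$, show that the convolutions are equal. Hence $M=0$.

The two intervals in $M$ are nonempty, so $(1-\al)\tilde\al=\al(1-\tilde\al)$, that is, $\al=\tilde\al$. If $0<\al<1$, the intervals must also coincide, and letting $p\uparrow1$ gives $b-a=\tilde b-\tilde a$. Thus $\tilde\mu_1$ is a translate of $\mu_1$. This also holds if $\al\in\{0,1\}$, when both are point masses. So $\tilde k_1(\ga)=e^{-\ga s}k_1(\ga)$ for some $s$, and \eqref{tilt} completes the proof.
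\end{proof}

\subsection{Sharpness}

\begin{prop}\label{prop:sharp}
Let $\inv$ be a weighted exponential investor with $q\in C^1[0,1]$ and $q'>0$ on $[0,1]$. Fix a lognormal market satisfying \eqref{nobunch} with $L=\max q'$.
\begin{enumerate}
\item[(i)] Let $\al<\half$, and consider one observation with $Q(\half)>0$. For every $\beta\in[0,1]$ close to $\al$, some weighted exponential investor with attitude $\beta$ shares it.
\item[(ii)] Let $0<\al<1$, let $\supp F$ have two points, and let $p_0\in(\half,1)$. For every $\beta$ close to $\al$, some weighted exponential investor with attitude $\beta$ shares all observations in this market with $Q(p_0)=0$.
\end{enumerate}
\end{prop}

\begin{proof}
We construct the new investor without normalizing her median, which can be done afterwards. Put
\[
k^\beta(\ga;s,t):=(1-\beta)e^{-\ga s}+\beta e^{-\ga t},\qquad F_\beta(\mathrm{d}\ga):=\frac{k_1(\ga)}{k^\beta(\ga;b,a)}F(\mathrm{d}\ga),
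\]
and $v_\beta(y;s,t):=\int e^{-\ga y}k^\beta(\ga;s,t)\,\ga F_\beta(\mathrm{d}\ga)$. In both cases we find $q_\beta$ such that the Lipschitz constant of $q_\beta-q$ tends to $0$ as $\beta\to\al$. For $\beta$ near $\al$, the function $q_\beta$ is then increasing, and Lemma~\ref{lem:foc}(iii) applies to the investor with attitude $\beta$, mixing measure $F_\beta$ and claim quantile $q_\beta$.

(i) Let $p_0\in(0,\half)$ be the largest zero of $Q$. It suffices to arrange that
\begin{equation}\label{match}
v_\beta\big(Q(p);q_\beta(p),q_\beta(1-p)\big)=v(Q(p),p),\qquad p\in[p_0,1).
\end{equation}
Indeed, the new investor's quantile with the same multiplier then equals $Q$ on $[p_0,1)$, and it vanishes on $(0,p_0]$ by monotonicity. Note that \eqref{foc} makes $Q$ continuously differentiable on $[p_0,1)$. Since $(1-p)/\varphi(\tau(p))$ is bounded for $p\ge\half$, so is $(1-p)Q'(p)$.

For $p\in[p_0,1-p_0]$, regard \eqref{match} at $p$ and $1-p$ as a system for $(s,t)=(q_\beta(p),q_\beta(1-p))$. At $\beta=\al$ it has the solution $(q(p),q(1-p))$. With $y=Q(p)$ and $y'=Q(1-p)$, its Jacobian determinant there is
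\[
(1-\al)^2f'(y+s)f'(y'+t)-\al^2f'(y+t)f'(y'+s).
\]
This is positive because $\al<\half$, $(y-y')(s-t)\ge0$, and $-f'$ is log-convex. The implicit function theorem and compactness give a unique nearby solution $(s_\beta,t_\beta)$, with $s_\beta\to q$ in $C^1[p_0,1-p_0]$. Uniqueness gives $t_\beta(p)=s_\beta(1-p)$. Set $q_\beta:=s_\beta$ on this interval. On $[0,p_0]$, extend $q_\beta-q$ linearly with value $0$ at $0$.

For $p\in[1-p_0,1)$, write $q_\beta(p)=q(p)+\varepsilon$. Equation \eqref{match} becomes $\int B\dd\pi_{Q(p)}=0$, where $\pi_y$ is the probability measure proportional to $e^{-\ga y}\ga k_1F$ and
\[
B(\ga;\varepsilon,p):=\frac{k^\beta\big(\ga;q(p)+\varepsilon,\,q_\beta(1-p)\big)}{k^\beta(\ga;b,a)}-\frac{k_p(\ga)}{k_1(\ga)}.
\]
The following bounds are uniform in $\ga\in\supp F$ and in $p$. We have $B(\ga;0,1)=0$ and $|\partial_pB(\ga;0,p)|\le\omega_\beta$, where $\omega_\beta\to0$ as $\beta\to\al$. For $|\varepsilon|\le1$ we have $-C\le\partial_\varepsilon B\le-1/C$ and $|\partial_\varepsilon\partial_pB|\le C$. So the equation has a unique root $\varepsilon(p)$, and at this root
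\[
|\varepsilon(p)|+|B|\le C\omega_\beta(1-p),\qquad|\partial_pB|\le C\omega_\beta .
\]
The derivative of $\int B\dd\pi_y$ in $y$ is minus the covariance of $\ga$ and $B$ under $\pi_y$. Implicit differentiation therefore gives
\[
|\varepsilon'(p)|\le C\omega_\beta\big(1+(1-p)Q'(p)\big)\le C\omega_\beta .
\]
By uniqueness of the root, the two definitions of $q_\beta(1-p_0)$ agree. This proves (i).

(ii) For $p\in[p_0,1]$, solve
\[
\frac{k^\beta(\ga;s,t)}{k^\beta(\ga;b,a)}=\frac{k_p(\ga)}{k_1(\ga)},\qquad\ga\in\supp F,
\]
for $(s,t)=(q_\beta(p),q_\beta(1-p))$. At $\beta=\al$ the Jacobian of these two equations is nonsingular, because $0<\al<1$ and $q(p)\ne q(1-p)$. So a solution exists and converges to $(q(p),q(1-p))$ in $C^1[p_0,1]$. Extend $q_\beta-q$ affinely across $[1-p_0,p_0]$. The new investor has marginal utility $v(\cdot,p)$ at every rank $p\ge p_0$. Lemma~\ref{lem:foc}(iii) and monotonicity give the claim.
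\end{proof}

\section{General Utilities}\label{sec:general}

The results of Section~\ref{sec:finite} use analytic utilities and exact knowledge of the far tail of a payoff. We now show that neither is needed for identification when a range of endowments is observed.

\subsection{Stable Identification}

Fix $A,L>0$ and two lognormal markets with
\begin{equation}\label{twomarkets}
AL/\sqrt{2\pi}<\sigma_1<\sigma_2 .
\end{equation}
Let $Q_{j,x}$ be the optimal quantile in market $j$ with endowment $x$. For a compact set $\mathcal W\subset(0,\infty)\times(0,1)$, put
\[
d_{\mathcal W}(\inv,\tilde\inv):=\max_{j=1,2}\ \sup_{(x,p)\in\mathcal W}|Q_{j,x}(p)-\tilde Q_{j,x}(p)|.
\]
For $\delta\in(0,\half)$, let $K_\delta:=[\delta,1/\delta]\times[\delta,1-\delta]$.

\begin{lemma}\label{lem:v}
Let $\inv$ be of type $(A,L)$ and $\delta\in(0,\half)$. There is a compact set $\mathcal W$ with the following property. If $\tilde\inv$ is of type $(A,L)$ and $d:=d_{\mathcal W}(\inv,\tilde\inv)<\delta$, then, after multiplying $\tilde u$ by a positive constant,
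\[
|\log\tilde v-\log v|\le3Ad\quad\text{on }K_\delta.
\]
\end{lemma}

\begin{proof}
Put $h:=-\log v$. Index the multipliers in market $j$ by $c\in\R$, through $-\log(\lam\xi_j)=c+\sigma_j\tau$. Let $Q^{j,c}$ and $x_j(c)$ be the corresponding quantile and endowment of $\inv$. By Lemma~\ref{lem:foc}(iii), for $y>0$,
\[
Q^{j,c}(p)=y\iff h(y,p)=c+\sigma_j\tau(p).
\]
Let $c_0:=\max_{K_\delta}(h-\sigma_1\tau)$. Given $(y,p)\in K_\delta$, set
\[
c:=h(y,p)-\sigma_2\tau(p),\qquad p':=\Phi\Big(\frac{c_0-c}{\sigma_2-\sigma_1}\Big)\ge p .
\]
Then $Q^{2,c}(p)=y$, and $y':=Q^{2,c}(p')\ge y$. By the choice of $p'$, we also have $y'=Q^{1,c_0}(p')$. As $(y,p)$ ranges over $K_\delta$, the ranks $p,p'$ stay in a compact subinterval of $(0,1)$, and the endowments $x_2(c),x_1(c_0)$ stay in a compact subinterval of $(0,\infty)$. Let $\mathcal W$ be the product of these intervals.

Let $\tilde c$ index the multiplier of $\tilde\inv$ in market $2$ at endowment $x_2(c)$, and $\tilde c_0$ her multiplier in market $1$ at $x_1(c_0)$. Her three quantile values are within $d<\delta$ of $y$, $y'$ and $y'$. They are thus positive and satisfy \eqref{foc}. By \eqref{loglip}, each of the numbers
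\[
(\tilde h-h)(y,p)-(\tilde c-c),\quad(\tilde h-h)(y',p')-(\tilde c-c),\quad(\tilde h-h)(y',p')-(\tilde c_0-c_0)
\]
has absolute value at most $Ad$. Hence $(\tilde h-h)(y,p)$ is within $3Ad$ of $\tilde c_0-c_0$. This constant does not depend on $(y,p)$, and scaling $\tilde u$ removes it.
\end{proof}

\begin{thm}[Stable Identification]\label{thm:stable}
Assume \eqref{twomarkets}. Let $\inv$ be an investor of type $(A,L)$ whose utility is not exponential and whose claim has no atom at its median. For each $\delta\in(0,\half)$ there are a compact set $\mathcal W$ and a constant $C$, depending on $\inv$, $\delta$, $A$, $L$ and the markets, such that every investor $\tilde\inv$ of type $(A,L)$ satisfies
\[
|\al-\tilde\al|+|1-2\al|\max_{[\delta,1-\delta]}|q-\tilde q|+\min_{c\in\R}\max_{[\delta,1/\delta]}\Big|\log\frac{\tilde u'}{u'}-c\Big|\le C\,d_{\mathcal W}(\inv,\tilde\inv).
\]
\end{thm}

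\begin{proof}
\emph{Step 1: two transversal chords.} For $y_1,y_2>0$ and $p_*\in(\half,1)$, put $a_*:=q(1-p_*)<0$, $b_*:=q(p_*)$ and
\[
\Gamma(s):=\big(f(y_1+s),f(y_2+s)\big),\qquad D(s):=\int_0^1\Gamma'\big(b_*+t(s-b_*)\big)\dd t .
\]
Thus $\Gamma(s)-\Gamma(b_*)=(s-b_*)D(s)$ and $D(s)\neq0$. We claim that $y_1,y_2,p_*$ can be chosen so that
\begin{equation}\label{transversal}
\det\big(D(a_*),D(s)\big)\ne0\qquad\text{for all }s\in[0,L(p_*-\half)].
\end{equation}

Let $P:=-u'''/u''$ be the absolute prudence \cite{K90}. Suppose first that $P(y_1)\neq P(y_2)$ for some $y_1,y_2>0$. The slope $f'(y_2+s)/f'(y_1+s)$ of the curve $\Gamma$ has logarithmic derivative $P(y_1+s)-P(y_2+s)$. So near $s=0$ the curve is the graph of a strictly convex or strictly concave function. Take $p_*$ close to $\half$. The slope of $D(s)$ is then strictly monotone for $|s|\le L(p_*-\half)$, and \eqref{transversal} follows because $a_*<0$.

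Otherwise $P$ is constant on $(0,\infty)$. Since $f$ decreases to $0$, this means that $f(y)=ce^{-\ga y}$ for $y\ge0$. As $u$ is not exponential, the formula fails at some $y_0\in(a,0)$. Choose $p_*$ with $a_*<y_0$, and take $y_1:=y_0-a_*$ and any $y_2>-a_*$. For $s\ge0$, both $\Gamma(s)$ and $D(s)$ are parallel to $(e^{-\ga y_1},e^{-\ga y_2})$, whereas $\Gamma(a_*)$ is not. Again \eqref{transversal} holds.

\emph{Step 2: a three-term identity.} Choose $\delta'\le\delta$ such that $p_*\le1-\delta'$ and $[\delta',1/\delta']$ contains $[y_1,y_1+L]$, $[y_2,y_2+L]$ and $[1,2L+1]$. Take $\mathcal W$ from Lemma~\ref{lem:v} for $\delta'$, and write $d:=d_{\mathcal W}(\inv,\tilde\inv)$. The left side of the asserted inequality is at most $1+L+A/\delta$, so we may assume $d<\delta'$. Scale $\tilde u$ as in the lemma. At $p=\half$, the lemma bounds the third term. It also gives $|\tilde v-v|\le Cd$ on $K_{\delta'}$.

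Direct computation shows that, whenever $y+\tilde q(p)\ge0$,
\begin{align*}
(1-\tilde\al)\tilde v(y,p)-\tilde\al\,\tilde v(y,1-p)&=(1-2\tilde\al)\,\tilde v\big(y+\tilde q(p),\half\big),\\
(1-\tilde\al)v(y,p)-\tilde\al\,v(y,1-p)&=(1-\al-\tilde\al)f(y+q(p))+(\al-\tilde\al)f(y+q(1-p)).
\end{align*}
Consequently, if $(y,p)$ and $(y+\tilde q(p),\half)$ lie in $K_{\delta'}$, then
\begin{multline}\label{three}
\Big|(1-2\tilde\al)\big[f(y+q(p))-f(y+\tilde q(p))\big]\\
+(\al-\tilde\al)\big[f(y+q(1-p))-f(y+q(p))\big]\Big|\le Cd .
\end{multline}

\emph{Step 3: conclusion.} Apply \eqref{three} with $p=p_*$ and $y=y_1,y_2$. With $s:=\tilde q(p_*)\in[0,L(p_*-\half)]$, we get
\[
\big|(1-2\tilde\al)(b_*-s)D(s)+(\al-\tilde\al)(a_*-b_*)D(a_*)\big|\le Cd .
\]
Take the determinant with $D(s)$. By compactness, the determinant in \eqref{transversal} is bounded away from zero, so $|\al-\tilde\al|\le Cd$.

Now apply \eqref{three} with $y=L+1$ and $p\in[\delta,1-\delta]$. Since $-f'$ has a positive minimum on $[1,2L+1]$, we obtain $|1-2\tilde\al|\,|q(p)-\tilde q(p)|\le Cd$. Replacing $\tilde\al$ by $\al$ changes the left side by at most $Cd$. This bounds the second term.
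\end{proof}

\subsection{Exponential Utility}

Call two investors \emph{indistinguishable} if they share the observations at all endowments in all markets. Any two investors are of a common type $(A,L)$, and markets satisfying \eqref{twomarkets} exist. Hence, by Lemma~\ref{lem:v} with $d=0$, indistinguishable investors have $\tilde v=cv$ on $(0,\infty)\times(0,1)$ for some $c>0$. The converse is clear from \eqref{qproblem}.

For exponential utility, $v$ is a function of $y$ times a function of $p$, as in the rank-dependent reductions of \cite{LXZ23,FX26}. This lets us describe exactly what demand reveals about $\al$.

\begin{prop}\label{prop:cara}
Let $u$ be exponential with risk aversion $\ga$, let $a<b$, and let $\al\ne\half$. Put
\[
w_\pm(p):=\half\big(e^{-\ga q(p)}\pm e^{-\ga q(1-p)}\big),\qquad r_0:=\esssup_{(0,1)}\frac{|w_+'|}{|w_-'|}\in[0,1],
\]
where $0/0:=0$. An investor with attitude $\beta\in[0,1]$ who is indistinguishable from $\inv$ exists if and only if $\beta\ne\half$ and
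\begin{equation}\label{interval}
r_0\le\frac{1-2\al}{1-2\beta}<\coth\frac{\ga(b-a)}2 .
\end{equation}
These values of $\beta$ form a nondegenerate interval containing $\al$.
\end{prop}

\begin{proof}
We have $v(y,p)=f(y)\big[w_+(p)+(1-2\al)w_-(p)\big]$. Let $\tilde\inv$ have attitude $\beta$ and be indistinguishable from $\inv$. After scaling, $\tilde v=v$, and so $\tilde f=f$ on $(0,\infty)$. Define $\tilde w_\pm$ from $\tilde q$ with the same $\ga$. Taking $y$ large and separating the parts that are even and odd about $p=\half$, we obtain
\[
\tilde w_+=w_+,\qquad(1-2\beta)\tilde w_-=(1-2\al)w_- .
\]
The right side of the second equation is not identically zero. Hence $\beta\ne\half$ and
\begin{equation}\label{newclaim}
e^{-\ga\tilde q}=w_++r\,w_-,\qquad r:=\frac{1-2\al}{1-2\beta}.
\end{equation}
Conversely, if $w_++rw_-$ is positive and nonincreasing on $[0,1]$, then \eqref{newclaim} defines a Lipschitz quantile with $\tilde q(\half)=0$. The investor with this claim, attitude $\beta$ and the same exponential utility has $\tilde v=v$.

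The derivative $w_+'$ is odd about $\half$, while $w_-'$ is even and nonpositive. So $w_++rw_-$ is nonincreasing exactly when $|w_+'|\le r|w_-'|$ a.e., that is, when $r\ge r_0$. It is then positive exactly when it is positive at $p=1$, which is the second inequality in \eqref{interval}. The last assertion follows from $r_0\le1<\coth(\ga(b-a)/2)$.
\end{proof}

Combining this with Theorem~\ref{thm:stable} gives the following dichotomy.

\begin{coro}\label{cor:iff}
Let $\inv$ be an investor with $\al\ne\half$ whose claim has no atom at its median. Every investor indistinguishable from $\inv$ has attitude $\al$ if and only if $u$ is not exponential.
\end{coro}

\subsection{A Numerical Illustration}

The baseline experiment of \cite{CX26} has $\al=0.25$, a claim uniform on $[0,2]$, and a mixture of two exponentials with $\ga_1=0.010$ and $\ga_2=0.012$. Here $\ga_{\max}L=0.024$, so \eqref{nobunch} holds for every $\sigma\ge0.01$. By Theorem~\ref{thm:two}, the payoffs at any two different and sufficiently large endowments single out this investor among all weighted exponential investors, up to normalization.

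Now set $\ga_1=\ga_2=0.010$. Then $r_0=\tanh(0.01)$, and \eqref{interval} becomes
\[
0\le\beta<\tfrac12-\tfrac14\tanh(0.01)\approx0.4975 .
\]
With a suitable claim, a pure pessimist or an almost neutral investor behaves exactly like this one in every market. The mixture in \eqref{WEU} is thus what makes $\al$ observable in this example. The comparison also suggests that precise data are needed when $\ga_1$ and $\ga_2$ are close.

\section{Concluding remarks}\label{sec:conclusion}

We have shown that ambiguity attitude, risk attitude and a privately known intractable claim can be separated by market behavior alone. For non-exponential weighted exponential utilities, two payoffs suffice under the conditions of Theorem~\ref{thm:two}, and one does not. For general utilities, $\al\neq\half$ and a claim with no atom at its median, exponential utility is the only obstruction to identifying $\al$.

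Two questions remain open. Theorems~\ref{thm:two} and~\ref{thm:five} are uniqueness results for exact data, and we have not proved an error bound from finitely many payoffs. Also, Proposition~\ref{prop:one} needs the mixing measure to stay away from zero, which excludes power utility. Power utility is covered by Theorem~\ref{thm:stable}, but we do not know whether finitely many payoffs identify $\al$ in the class of all completely monotone marginal utilities other than the exponential ones.

\end{document}
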